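# Hellinger distance bounds and efficient estimation for autoregressions with infinite variance

Claude

*Autonomous unpublished manuscript*

**Summary.** We study causal autoregressions whose innovations are attracted to a stable law of index $\lambda<2$. For every such innovation density, smooth or not, we determine up to constants the Hellinger distance between two processes with a common initial law. Under a growth condition this gives the optimal rate of estimation. For tails of exact order $x^{-\lambda}$, we prove that Kanter's rate $n^{1/\lambda}$ is unimprovable if and only if the innovations have a density whose square root lies in the Sobolev space $H^{\lambda/2}$. In that case we find the exact local asymptotic minimax risk for truncated quadratic loss, and the sharp bound, valid at almost every parameter, on the concentration of an arbitrary estimator. One estimator, which uses neither the innovation law nor $\lambda$, attains the minimax risk whenever the Sobolev condition holds and beats the rate $n^{1/\lambda}$ whenever it fails.

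## 1. Introduction

### 1.1. The application

Consider the problem of estimating $\alpha\in\mathbb R^p$ in the causal autoregression

$$Y_t=\alpha\cdot Z_t+X_t,\qquad Z_t=(Y_{t-1},\dots,Y_{t-p}).\tag{1.1}$$

The $X_t$ are independent copies of a random variable $X$ with law $F$. Write $\bar F(x)=P(|X|>x)$. Except in Remarks 2.1 and 3.1 and in Sect. 4, we assume that $F$ is attracted to a non-Gaussian stable law:

**(A)** $\bar F$ is regularly varying with index $-\lambda$, where $0<\lambda<2$, and $P(X>x)/\bar F(x)\to q\in[0,1]$.

For estimators $V_n$ and numbers $r_n\to0$, put

$$G_\alpha(x)=\liminf_{n\to\infty}P_\alpha^n(|V_n-\alpha|<xr_n),\tag{1.2}$$

where $P^n_\alpha$ is the law of the data. Kanter [13, Theorem 3.1] considered densities whose score is Lipschitz and $O(1/|x|)$, and whose characteristic function satisfies $|1-\phi(s)|\le C|s|^\lambda$. His theorem amounts to the statement that, with $r_n=n^{-1/\lambda}$, every estimator satisfies

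$$G_\alpha(0+)\le 1/2\quad\text{for all but countably many }\alpha.\tag{1.3}$$

He also pointed out that these processes lacked a theory of efficient estimation.

Three questions arise. For which $F$ is (1.3) true? What is the exact limit to the accuracy of an estimator? Can this limit be reached when $F$ is unknown? We answer all three for every $F$ satisfying (A) with $\bar F(x)\asymp x^{-\lambda}$ at infinity. With the usual stable norming constants in place of $n^{1/\lambda}$, the answers extend to all of (A), apart from a borderline case described in Sect. 1.3.

The argument has three parts:

(a) We bound the Hellinger distance on both sides, using the Fourier transform of the square root of the density.

(b) We show that, when a fractional Fisher information is finite, the likelihood is governed by the observations with the largest regressors.

(c) We estimate that part of the likelihood from the data.

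### 1.2. Preliminary definitions

Write (1.1) as $Z_{t+1}=\Gamma_\alpha Z_t+X_te_1$. The parameter space $M$ is the open set of $\alpha$ for which $\Gamma_\alpha$ has spectral radius less than 1. Put $v_j=v_j(\alpha)=\Gamma_\alpha^je_1$. The vectors $v_0,\dots,v_{p-1}$ form a triangular matrix with unit diagonal.

Fix $\omega\in\{p-1,p,\dots,\infty\}$. We start from $Z_1=\sum_{j=0}^\omega v_jX_{-j}$, whose law is denoted by $\pi_\alpha$, and observe $Z_1,Y_1,\dots,Y_n$. Up to the sign of $\alpha$ and a shift of time, this covers the models of [13]. The stationary case is $\omega=\infty$. We write $P^n_{\beta|\alpha}$ for the law of the data when the coefficient is $\beta$ and $Z_1$ has law $\pi_\alpha$. The norming constants $a_n$ satisfy $n\bar F(a_n)\to1$.

The Hellinger and total variation distances are given by $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and $D(P,Q)=\int|dP-dQ|$, so that $D^2\le8H^2$. Let $h(y)$ be the value of $H^2$ between the laws of $X+y$ and $X$. For any $F$, define the *fractional Fisher information*

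$$I_\lambda=\lambda\int_0^\infty h(y)\,y^{-1-\lambda}\,dy.\tag{1.4}$$

If $F$ has a density $f$, let $\Xi$ be independent of everything else, with density $(2\pi)^{-1}|\int e^{i\xi x}\sqrt{f(x)}\,dx|^2$. We shall see that $I_\lambda<\infty$ exactly when $f$ exists and $E|\Xi|^\lambda<\infty$, that is, when $\sqrt f\in H^{\lambda/2}$. Put

$$g(s)=E\min(1,s^2X^2),\qquad\psi(s)=E\min(1,s^2X^2\Xi^2)=Eg(s|\Xi|).\tag{1.5}$$

Our results on efficiency use the following condition, a form of the conclusion of Breiman's lemma [5].

**(B)** $I_\lambda<\infty$, and $\psi(s)/g(s)\to E|\Xi|^\lambda$ as $s\to0$.

If $\bar F(x)\asymp x^{-\lambda}$, then (B) is equivalent to $I_\lambda<\infty$. In general (B) holds whenever $E|\Xi|^{\lambda'}<\infty$ for some $\lambda'>\lambda$. In particular it holds when the ordinary Fisher information $4E\Xi^2$ is finite. (See Lemma 2.1.)

### 1.3. Summary of results

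In Sect. 2 we show that, for every density satisfying (A),

$$H^2(P^n_\alpha,P^n_{\beta|\alpha})\asymp\min\{1,\,n\psi(|\alpha-\beta|)\}\tag{1.6}$$

uniformly for $n>p$ and $\alpha,\beta$ in a compact subset of $M$. Thus the tails and the roughness of $F$ enter only through the product $X\Xi$. If $\psi$ satisfies the growth condition (3.1), the optimal rate for known $F$ is given by $n\psi(r_n)=1$ (Theorem 3.1).

The main results are Theorems 3.2 and 3.3. They concern an explicit estimator $\hat V_n$ which involves none of $F$, $\lambda$ and $a_n$. If $I_\lambda=\infty$, then $a_n(\hat V_n-\alpha)\to0$ in probability at every $\alpha$.

If (B) holds, the rescaled posterior converges in law to a random density $\Pi_\alpha$. With $r_n=1/a_n$, every estimator then satisfies

$$G_\alpha(x)\le G^*_\alpha(x):=E\sup_v\Pi_\alpha\{u:|u-v|<x\}\qquad(x>0)\tag{1.7}$$

for almost every $\alpha$. The function $G_\alpha^*$ is a continuous distribution function with $G^*_\alpha(0+)=0$, and the bound cannot be lowered at any $x$. Moreover, $\hat V_n$ is locally asymptotically minimax at every $\alpha$, and it comes with confidence balls of asymptotically exact level.

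When $I_\lambda<\infty$ but (B) fails, we do not determine the exact risk. This cannot occur if $\bar F(x)\asymp x^{-\lambda}$. We also do not claim that $\hat V_n$ attains the rate of Theorem 3.1 when $I_\lambda=\infty$.

Section 4 contains two general results on estimation which are used in Sect. 3.

### 1.4. Relation to previous work

Inequality (3.9) of [13] bounds the Kullback–Leibler distance from above by a multiple of $n|\alpha-\beta|^\lambda$. That distance can be infinite for the densities admitted here, which is why we use $H$. Remarks 2.1 and 3.1 recover (1.3), including the case $\lambda=2$, under weaker hypotheses than those of [13].

Davis, Knight and Liu [6] showed that suitable M-estimators converge at rate $a_n$. They described the limit by a marked Poisson process, and the first assertion of our Lemma 3.1 is a version of their point process limit. The closest work to ours is by Andrews, Calder and Davis [1]. For stable innovations, and also for noncausal models, they found the local limit of the log-likelihood and the limit law of a sequence of its maximizers. In the causal case their limit is the logarithm of our $L$. These papers analyse particular estimators rather than the least possible risk. The confidence sets in [1] and [8] use a bootstrap with resample size $o(n)$. For positive or bounded innovations, estimators whose rate is governed by an endpoint of the support appear in [7] and [9]. To our knowledge, (1.6), the criterion $I_\lambda<\infty$, the exact bounds and their adaptive attainment are new.

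Adaptation to an unknown error law was developed by Stone [18] and Bickel [2], and by Kreiss [14] for time series with finite variance. In those papers the limit experiment is Gaussian, and it suffices to estimate a score. Here one must estimate a likelihood. We borrow sample splitting from [2]. Noise is added to the data before a likelihood is formed, as in [10].

Our treatment of posteriors follows Ibragimov and Has'minskii [11, Chap. I], and the limiting estimator is of Pitman's type [15]. Inequalities like Lemma 2.3(i) belong to the theory of Hellinger processes [12, Chap. V]. Up to a constant, (1.4) is the fractional Fisher information studied in [17]. The countability argument in Theorem 4.1 follows [13] and Vovk [19]. The latter also recounts the history of the almost everywhere bounds of Le Cam and Bahadur, on which (1.7) is modelled.

## 2. Hellinger distance inequalities

### 2.1. One-dimensional inequalities

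**Conventions.** Positive constants $c,C$ may depend on $F$, $p$ and a compact set $K\subset M$. Put $\gamma=\lambda/2$ and $\gamma'=1+\lambda/2$, so that $\gamma<\lambda<\gamma'<2$. The theorems of Karamata and Potter [4, Sect. 1.5] give $g(s)\sim\frac2{2-\lambda}\bar F(1/s)$ as $s\to0$, and

$$ng(x/a_n)\to\frac{2x^\lambda}{2-\lambda},\qquad c\,\delta^{\gamma'}\le\frac{g(\delta s)}{g(s)}\le C\delta^\gamma\quad(0<\delta,s\le1).\tag{2.1}$$

Also $g(xs)\le x^2g(s)$ for $x\ge1$, and $g(s)\le Cs^\gamma$ for all $s$. Hence $g_1(s)=g(s)+s^2$ satisfies

$$g_1(xs)\le C\max(x^\gamma,x^2)\,g_1(s)\qquad\text{for all }x,s>0.\tag{2.2}$$

Let $N,N_1,N_2,\dots$ be independent of each other and of the innovations, with density $k(x)=\cos^2(\pi x/2)$ on $[-1,1]$. For $0<\eta\le1$, let $f_\eta,h_\eta,\Xi_\eta$ be the analogues of $f,h,\Xi$ for $W=X+\eta N$, and put $\psi_\eta(s)=Eg(s|\Xi_\eta|)$. When $F$ has a density we also allow $\eta=0$.

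**Lemma 2.1.** (i) *Always $I_\lambda>0$. If $I_\lambda<\infty$, then $F$ has a density. If $F$ has a density, then $I_\lambda$ is a constant multiple of $E|\Xi|^\lambda$, and*

$$h(y)=E(1-\cos y\Xi)\le2E\min(1,y^2\Xi^2).\tag{2.3}$$

(ii) *For $\eta>0$ we have $h_\eta\le h$, $h_\eta(y)\le Cy^2/\eta^2$ and $E\Xi_\eta^2\le C/\eta^2$.*

(iii) *If $\eta_n\to0$, then $\liminf_n n\psi_{\eta_n}(x/a_n)\ge\frac12x^\lambda I_\lambda$ for every $x>0$.*

(iv) *Condition* (B) *holds if $I_\lambda<\infty$ and $\bar F(x)\asymp x^{-\lambda}$. It also holds if $E|\Xi|^{\lambda'}<\infty$ for some $\lambda'>\lambda$.*

*Proof.* (i) Positivity holds because $h(y)\to1$ as $y\to\infty$. If $I_\lambda<\infty$, then $\varepsilon^{-1}\int_0^\varepsilon h\le\varepsilon^\lambda I_\lambda/\lambda\to0$. So $F$ is the total variation limit of its convolutions with the uniform laws on $[0,\varepsilon]$, and therefore has a density. Plancherel's theorem gives (2.3). Inserting (2.3) in (1.4) gives the remaining assertion.

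(ii) Convolution does not increase $H$. Thus $h_\eta\le h$, and $h_\eta(y)\le\frac12\|\sqrt k(\cdot-y/\eta)-\sqrt k\|_2^2\le Cy^2/\eta^2$. Divide by $y^2$, let $y\to0$, and apply Fatou's lemma to (2.3).

(iii) Put $J(y)=\inf\{x:\bar F(x)\le y\}$. Then $J(s/n)/a_n\to s^{-1/\lambda}$, and by (2.3)

$$2n\psi_{\eta_n}(x/a_n)\ge nEh_{\eta_n}(x|X|/a_n)=\int_0^nh_{\eta_n}\big(xJ(s/n)/a_n\big)\,ds.$$

The Hellinger distance is jointly lower semicontinuous under weak convergence. By Fatou's lemma the lower limit is at least $\int_0^\infty h(xs^{-1/\lambda})\,ds=x^\lambda I_\lambda$.

(iv) For $\xi>0$, the ratio $g(s\xi)/g(s)$ tends to $\xi^\lambda$ as $s\to0$. For $s\le1$ it is bounded by $C\xi^\lambda$ in the first case. In the second case it is bounded by $C(1+\xi^{\lambda'})$, by Potter's bound and $g\le1$. Dominated convergence applies. Q.E.D.

**Lemma 2.2.** *The characteristic function of $X$ satisfies $1-|\phi(s)|\ge cg(|s|)-Cs^2$ for all $s$. If $F$ has a density, the last term may be omitted.*

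*Proof.* Let $X'$ be an independent copy of $X$. If $|sX'|\le1$ and $2<|sX|\le4$, then $\cos s(X-X')\le\cos1$. For small $|s|$, (A) therefore gives

$$1-|\phi(s)|^2=E\big(1-\cos s(X-X')\big)\ge c\bar F(1/|s|)\ge cg(|s|).$$

For the other $s$, take $C$ large. If there is a density, use instead that $|\phi|$ is bounded away from 1 outside each neighbourhood of 0. Q.E.D.

### 2.2. Multi-dimensional inequalities

The next lemma takes the place of the additivity of the Kullback–Leibler distance.

**Lemma 2.3.** *Let $\ell_1,\dots,\ell_n\ge0$ be adapted to $(\mathcal F_t)$, with $E(\ell_t\mid\mathcal F_{t-1})\le1$. Put $\Lambda=\prod\ell_t$, $\sigma_t=1-E(\sqrt{\ell_t}\mid\mathcal F_{t-1})$ and $\Sigma=\sum\sigma_t$.*

(i) *$1-E\sqrt\Lambda\le10E\Sigma$ and $E|\Lambda-1|\le9\sqrt{E\Sigma}$.*

(ii) *$E[\sqrt\Lambda;\mathcal E]\le(E[e^{-\Sigma};\mathcal E])^{1/3}$ for every event $\mathcal E$.*

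(iii) *Let $(\ell_t')$ be another such sequence, with product $\Lambda'$. Suppose that $\ell_t=\ell'_t=1$ outside a predictable set $S$ of times, and that $E(|\ell_t-\ell_t'|\mid\mathcal F_{t-1})\le\delta$. Then $E[|\Lambda-\Lambda'|;|S|\le l]\le l\delta$.*

*Proof.* Put $U_t=(\ell_1\cdots\ell_t)^{1/2}$ and $\tau=n\wedge\min\{t:U_t>2\}$. Then

$$1-EU_\tau=E\sum_{t\le\tau}U_{t-1}\sigma_t\le2E\Sigma.$$

Since $EU_\tau^2\le1$, it follows that $E(U_\tau-1)^2\le4E\Sigma$. On $\{\tau<n\}$ we have $U_\tau\le2(U_\tau-1)^2$. Hence $EU_n\ge EU_\tau-E[U_\tau;\tau<n]\ge1-10E\Sigma$. The Cauchy–Schwarz inequality gives $(E|\Lambda-1|)^2\le8(1-EU_n)$, which completes (i).

The process $U_te^{\sigma_1+\dots+\sigma_t}$ is a supermartingale. Hölder's inequality, applied to $U_n1_{\mathcal E}=(U_ne^\Sigma)^{1/3}(U_n^2)^{1/3}(e^{-\Sigma}1_{\mathcal E})^{1/3}$, gives (ii).

For (iii), we may discard all but the first $l$ elements $t_1<t_2<\cdots$ of $S$. Exchanging one factor at a time gives $E|\Lambda-\Lambda'|\le\delta\sum_{i\le l}E[U_{t_i-1}^2;t_i\le n]$. Each $t_i-1$ is a stopping time, so each term is at most 1. Q.E.D.

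Fix a compact set $K\subset M$. Near each point of $K$ the matrices $\Gamma_\beta$ are strict contractions for a common norm. So there are $\delta_0>0$ and $\theta<1$ with the following property: any product of $j$ matrices $\Gamma_\beta$, with all the $\beta$ within $\delta_0$ of a single point of $K$, has norm at most $C\theta^{2j}$.

Let $\alpha\in K$, $W_t=X_t+\eta N_t$ and $\mathcal F_t=\sigma(Z_1;\,X_s,W_s,\ 1\le s\le t)$. For a predictable sequence $d=(d_t)$ in $\mathbb R^p$, put

$$\Lambda[d]=\prod_{t\le n}\frac{f_\eta(W_t-d_t\cdot Z_t)}{f_\eta(W_t)}.$$

Choose a version of the conditional law of $X$ given $W=w$ which is carried by $[w-\eta,w+\eta]$ for every $w$. Define a probability $Q_d$, with expectation $E_d$, as follows. The vector $Z_1$ has law $\pi_\alpha$. Given the past, $W_t$ has density $f_\eta(\cdot-d_t\cdot Z_t)$. Then $X_t$ is drawn from the chosen conditional law given $W_t$, and $Z_{t+1}=\Gamma_\alpha Z_t+X_te_1$.

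Thus $Q_0$ is the true law, and $\Lambda[d]$ is the density of the $Q_0$-absolutely continuous part of $Q_d$. Call $d$ *admissible* if all the $\alpha+d_t$ lie within $\delta_0$ of a single non-random point of $K$.

**Lemma 2.4.** *Let $d$ be admissible and $d'$ predictable. Then for all $s>0$,*

$$E_d\min(1,s^2|Z_t|^2)\le Cg(s),\tag{2.4}$$

$$E_0|\Lambda[d]-\Lambda[d']|\le\sqrt8\,H(Q_d,Q_{d'})\le9\Big(\sum_{t\le n}E_dh_\eta\big((d_t-d_t')\cdot Z_t\big)\Big)^{1/2}.\tag{2.5}$$

*If $|d_t-d'_t|\le s$ for all $t$, the sum in* (2.5) *is at most $Cn\psi_\eta(s)$. Furthermore, for $n>p$ and $z\in\mathbb R^p$,*

$$E_0\exp\Big(-\sum_{t\le n}h_\eta(z\cdot Z_t)\Big)\le\exp\big(-cn\psi_\eta(|z|)+Cn|z|^2\eta^{-2}\big),\tag{2.6}$$

*where the last term is omitted if $\eta=0$.*

*Proof.* We have $Z_{t+1}=\Gamma_{\alpha+d_t}Z_t+X_t'e_1$, where $X_t'=X_t-d_t\cdot Z_t$. Under $Q_d$, the variable $X'_t$ is within 1 of a variable with density $f_\eta$. Hence $|Z_t|\le C\sum_{j\ge0}\theta^{2j}A_j$, where each $A_j\ge 0$ is stochastically smaller than $|X|+2$. By the Cauchy–Schwarz inequality, $|Z_t|^2\le C\sum\theta^{2j}A_j^2$. Since $g(s)\ge g(1)\min(1,s^2)$, we have $E_d\min(1,s^2A_j^2)\le Cg(s)$. Therefore

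$$E_d\min(1,s^2|Z_t|^2)\le C\sum_{j\ge0}g(\theta^js).\tag{2.7}$$

With (2.1) this proves (2.4) for $s\le1$. The case $s>1$ is trivial.

The left side of (2.5) is at most $D(Q_d,Q_{d'})$. Lemma 2.3(i), applied under $Q_d$ to the likelihood ratio of $Q_{d'}$, gives (2.5). The bound on the sum follows from (2.3) and (2.4).

To prove (2.6), choose $j<p$ with $|z\cdot v_j|\ge c|z|$. For $t>p$ we have $Z_t=\Gamma_\alpha^pZ_{t-p}+\sum_{i<p}v_iX_{t-1-i}$. So (2.3) and Lemma 2.2 give

$$E_0\big(h_\eta(z\cdot Z_t)\mid\mathcal F_{t-p-1}\big)\ge\kappa:=E\big(1-|\phi(\Xi_\eta\,z\cdot v_j)|\big)\ge c\psi_\eta(|z|)-C|z|^2\eta^{-2},$$

without the last term if $\eta=0$. Keep only the terms $t=p+1,2p+1,\dots$ of the sum in (2.6). There are at least $n/(2p)$ of them. Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning bounds the left side of (2.6) by $e^{-\kappa n/(4p)}$. Q.E.D.

**Theorem 2.1.** *Let $F$ satisfy* (A) *and have a density. For $\alpha,\beta\in K$ and $n>p$,*

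$$1-e^{-cn\psi(|\alpha-\beta|)}\le H^2(P_\alpha^n,P^n_{\beta|\alpha})\le Cn\psi(|\alpha-\beta|).\tag{2.8}$$

*Moreover, $D(P^n_\beta,P^n_{\beta|\alpha})=D(\pi_\beta,\pi_\alpha)$ tends to 0 with $|\alpha-\beta|$, uniformly on $K$.*

*Proof.* Take $\eta=0$ and $d_t=\beta-\alpha$. Under $Q_d$ the data have law $P^n_{\beta|\alpha}$. The upper bound follows from (2.5), and the lower bound from Lemma 2.3(ii) and (2.6).

Given $(X_{-j})_{j\ge p}$, the vector $Z_1$ is an invertible affine image of $(X_0,\dots,X_{1-p})$. The affine map is almost surely continuous in $\alpha$. Invertible affine maps act continuously on $L^1(\mathbb R^p)$, so $\pi_\alpha$ is continuous in total variation by dominated convergence. Compactness gives the uniformity. Q.E.D.

*Remark 2.1.* Suppose, in place of (A), only that $g(s)\le Cs^\lambda$ for some $\lambda\in(0,2]$. Then (2.7) is at most $Cs^\lambda$, and the same proof gives the continuity of $\pi_\alpha$ and

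$$H^2(P_\alpha^n,P^n_{\beta|\alpha})\le Cn\,E|\Xi|^\lambda\,|\alpha-\beta|^\lambda.\tag{2.9}$$

Kanter's condition on $\phi$ implies this bound on $g$, because $g(s)\le Cs^{-1}\int_0^s(1-\operatorname{Re}\phi)$. His conditions on the score imply $E\Xi^2<\infty$.

## 3. Parameter estimation for autoregressive processes

### 3.1. Conventions

Estimators may be randomized. We write $B(v,x)$ for an open ball and put $B_R=B(0,R)$. Absolutely continuous measures are identified with their densities. Let $\mathbb L$ be the space of functions on $\mathbb R^p$ with finite norm

$$\|L\|=\int(1+|u|)\,|L(u)|\,du.$$

If $F$ has a density and $K\subset M$ is compact, let $\Pi_n^K$ be the probability on $K$ proportional to $\prod_{t\le n}f(Y_t-\beta\cdot Z_t)\,d\beta$. Let $V_n^K$ be its mean. These are procedures for known $F$.

### 3.2. The optimal rate

**Theorem 3.1.** *Let $F$ satisfy* (A) *and have a density. Suppose that for some $\vartheta>0$,*

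$$\psi(\delta s)\le C\delta^\vartheta\psi(s)\qquad(0<\delta,s\le1).\tag{3.1}$$

*Define $r_n$ by $n\psi(r_n)=1$, and $G_\alpha$ by* (1.2).

(i) *For any estimators, $G_\alpha(0+)\le1/2$ outside a countable set, and $G_\alpha(0+)=0$ outside a set of Hausdorff dimension zero.*

(ii) *$V_n^K-\alpha=O_P(r_n)$, uniformly for $\alpha$ in compact subsets of the interior of $K$.*

*Proof.* After a change of $C$, (3.1) holds for $s\le\operatorname{diam}K$. Thus $n\psi(xr_n)\le Cx^\vartheta$ for $x\le1$, and $n\psi(xr_n)\ge cx^\vartheta$ for $1\le x\le r_n^{-1}\operatorname{diam}K$. Also $r_{n+1}/r_n$ is bounded below, since $\psi(r_{n+1})\ge\psi(r_n)/2$. Part (i) now follows from Theorems 2.1 and 4.1.

Take $\eta=0$. By Lemma 2.4 and (2.8), the function $u\mapsto\Lambda[r_nu]$ on $(K-\alpha)/r_n$ satisfies the hypotheses of Lemma 4.1, with exponent $\vartheta/2$ and uniform constants. So the first absolute moment of its normalization is bounded in probability. This proves (ii). Q.E.D.

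Under (B) we have $\psi\asymp g$ on $(0,1]$. Hence (3.1) holds and $r_n\asymp1/a_n$.

*Remark 3.1.* In the setting of Remark 2.1, with $E|\Xi|^\lambda<\infty$, inequality (2.9) and Theorem 4.1 give (i) with $r_n=n^{-1/\lambda}$. This contains (1.3).

*Example 3.1.* Suppose that $\bar F(x)\asymp x^{-\lambda}$ at infinity and $h(y)\asymp|y|^\kappa$ near 0, where $0<\kappa<2$. By (2.3),

$$E\min(1,y^2\Xi^2)\asymp y^{-1}\int_0^yh\asymp\min(1,y^\kappa).$$

So $\psi(s)\asymp E\min(1,|sX|^\kappa)$, and (3.1) holds. The optimal rate $1/r_n$ is of order $n^{1/\min(\kappa,\lambda)}$ if $\kappa\ne\lambda$, and $(n\log n)^{1/\lambda}$ if $\kappa=\lambda$. The Pareto density $\lambda x^{-1-\lambda}1_{\{x>1\}}$ and its symmetric version have $\kappa=1$. Their optimal rates are $n^{1/\lambda}$, $n\log n$ and $n$ for $\lambda<1$, $\lambda=1$ and $\lambda>1$ respectively.

### 3.3. The limiting likelihood

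Let $(\zeta_i)$ be a Poisson process on $\mathbb R\setminus\{0\}$ whose intensity gives mass $qx^{-\lambda}$ to $(x,\infty)$ and $(1-q)x^{-\lambda}$ to $(-\infty,-x)$. Let $X_{ij}$, for $i\ge1$ and $j\ge0$, be independent copies of $X$, independent of $(\zeta_i)$.

Put $b_n=\max_{t\le n}|Z_t|$ and $S_\varepsilon=\{t\le n:|Z_t|>\varepsilon a_n\}$. We define a preliminary estimator as follows. Among the matrices with rows $Z_{s+1},\dots,Z_{s+p}$, where $0\le s\le n-p$, take the first whose least singular value is largest. Let $\tilde\alpha_n$ solve the corresponding $p$ equations $Y_t=\beta\cdot Z_t$. If the matrix is singular, put $\tilde\alpha_n=0$.

**Lemma 3.1.** *Let $\alpha_n\to\alpha\in M$. Under $P^n_{\alpha_n}$, for each $\varepsilon>0$, the finite configuration $\{(Z_t/a_n,X_t):t\in S_\varepsilon\}$ converges in law to $\{(\zeta_iv_j,X_{ij}):|\zeta_iv_j|>\varepsilon\}$. The quantities $b_n/a_n$, $a_n/b_n$ and $a_n|\tilde\alpha_n-\alpha_n|$ are $O_P(1)$.*

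*Proof.* Let $t_i$ be the times in $[1,n]$ at which $|X_t|>\delta a_n$. The values $X_{t_i}/a_n$ converge in law, as a configuration, to $\{\zeta_i:|\zeta_i|>\delta\}$ [16, Chap. 3]. With probability tending to 1, the $t_i$ are more than $\sqrt n$ away from each other and from $0$ and $n$. Given these times and values, the other $X_t$, $1\le t\le n$, are independent with the law of $X$ conditioned on $|X|\le\delta a_n$. This law tends to $F$ in total variation.

The other innovations and the initial value contribute at most $C\delta a_n+O_P(1)$ to $Z_t$, uniformly in $t$. Take $\delta$ small compared with $\varepsilon$. Since $v_j$ decays geometrically, every element of $S_\varepsilon$ then has the form $t_i+1+j$ with $0\le j\le O_P(1)$. Likewise, only points with $|\zeta_i|>\delta$ enter the limiting configuration.

For fixed $j$ we have

$$Z_{t_i+1+j}=X_{t_i}v_j(\alpha)+o_P(a_n).\tag{3.2}$$

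Indeed, at this time the small innovations and the initial value contribute $O_P(1)$, and the earlier large innovations contribute $O_P(a_n\theta^{\sqrt n})$. Almost surely no $|\zeta_iv_j|$ equals $\varepsilon$. The first assertion follows, and with it the statements about $b_n$.

Now use (3.2) for $j<p$. For small $\varepsilon$ and large $n$, the singular value selected in the definition of $\tilde\alpha_n$ exceeds $\varepsilon a_n$ with probability close to 1. In that event the $p$ selected times lie in $S_\varepsilon$. Hence $a_n|\tilde\alpha_n-\alpha_n|\le\varepsilon^{-1}\sqrt p\,\max_{t\in S_\varepsilon}|X_t|=O_P(1)$. Q.E.D.

Suppose now that $I_\lambda<\infty$. Consider the finite products

$$L^\varepsilon(u)=\prod_{|\zeta_iv_j|>\varepsilon}\frac{f(X_{ij}-\zeta_i\,u\cdot v_j)}{f(X_{ij})},$$

with $L^\infty=1$. Given $(\zeta_i)$, the factors are independent. For $\varepsilon'<\varepsilon\le\infty$, Lemma 2.3(i) gives

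$$E|L^{\varepsilon'}(u)-L^\varepsilon(u)|\le9\Big(E\sum_{|\zeta_iv_j|\le\varepsilon}h(\zeta_i\,u\cdot v_j)\Big)^{1/2}.$$

The unrestricted sum has expectation $I_\lambda\sum_j|u\cdot v_j|^\lambda<\infty$. By dominated convergence there is a random function $L$ with $E\int_{B_R}|L^\varepsilon-L|\to0$ as $\varepsilon\to0$, for every $R$. Moreover $E|L(u)-1|\le C|u|^{\lambda/2}$ for almost all $u$. By Markov's inequality, $L$ almost surely has positive integral over every neighbourhood of 0.

We show below that $L\in\mathbb L$ under (B). We then put

$$\Pi_\alpha=L\Big/\!\int L,\qquad V^*_\alpha=\int u\,\Pi_\alpha(du).\tag{3.3}$$

### 3.4. An adaptive estimator

**Definition 3.1.** Put $\nu=\exp\sqrt{\log n}$, $m=\lceil n/\nu\rceil$ and $\eta=1/\log n$. Define

$$\hat f(x)=\frac1{m\eta}\sum_{t\le m}k\Big(\frac{x-Y_t+\tilde\alpha_m\cdot Z_t}\eta\Big),\qquad S=\{m<t\le n:|Z_t|>b_m\}.$$

Let $\hat\Pi_n$ be the probability on the ball $B(\tilde\alpha_n,(\log n)/b_n)$ proportional to

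$$\prod_{t\in S}\hat f(Y_t+\eta N_t-\beta\cdot Z_t)\,d\beta.$$

If this is undefined, use the uniform law on $B_1$. Let $\hat V_n$ be the mean of $\hat\Pi_n$.

**Theorem 3.2.** *Assume* (A)*, let $\alpha_n\to\alpha\in M$, and let the data have law $P_{\alpha_n}^n$.*

(i) *If $I_\lambda=\infty$, then $a_n(\hat V_n-\alpha_n)\to0$ in probability.*

(ii) *Suppose that* (B) *holds, and let $\alpha$ be interior to the compact set $K\subset M$. Then $L\in\mathbb L$ almost surely, and*

$$D(\hat\Pi_n,\Pi_n^K)\to0,\qquad a_n(\hat V_n-V_n^K)\to0$$

*in probability. The images of $\hat\Pi_n$ and $\Pi_n^K$ under $\beta\mapsto a_n(\beta-\alpha_n)$ converge in law in $\mathbb L$ to $\Pi_\alpha$. In particular, $a_n(\hat V_n-\alpha_n)$ converges in law to $V_\alpha^*$.*

*Proof.* Put $R_n=(\log n)^2$. The set $S$ is predictable. For $u\in B_{R_n}$ let

$$\tilde L_n(u)=\Lambda[u1_S/a_n]=\prod_{t\in S}\frac{f_\eta(W_t-u\cdot Z_t/a_n)}{f_\eta(W_t)}.$$

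The sequences $u1_S/a_n$ are admissible for large $n$. Let $\hat L_n$ be the same product with $\hat f$ in the numerators. Set both functions equal to 0 outside $B_{R_n}$.

The rescaled $\hat\Pi_n$ is the normalization of $\hat L_n$ on a random ball $\Delta_n$, provided that $\Delta_n\subset B_{R_n}$. By Lemma 3.1, for each fixed $R$ we have $B_R\subset\Delta_n\subset B_{R_n}$ with probability tending to 1.

*Step 1: removal of $\hat f$.* Let $\bar f$ be the kernel estimate formed from the true $X_1,\dots,X_m$. It has mean $f_\eta$ and integrated variance at most $C/(m\eta)$. Apply the Cauchy–Schwarz inequality on $|x|\le\sqrt n+1$, and bound the masses outside this interval. This gives

$$E\|\bar f-f_\eta\|_1\le C\big(\sqrt n/(m\eta)\big)^{1/2}+2\bar F(\sqrt n).$$

Since $\|k(\cdot-y)-k\|_1\le C|y|^\gamma$, we also have

$$\|\hat f-\bar f\|_1\le C\big(|\tilde\alpha_m-\alpha_n|/\eta\big)^\gamma\,m^{-1}\sum_{t\le m}|Z_t|^\gamma.$$

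Here $E|Z_t|^\gamma\le C$ by (2.4), $\tilde\alpha_m-\alpha_n=O_P(1/a_m)$, and $m=n^{1-o(1)}$. So $\|\hat f-f_\eta\|_1\le n^{-c}$ with probability tending to 1.

By (2.4), the expected number of $t\le n$ with $|Z_t|>\varepsilon a_m$ is $O(\nu)$ for each $\varepsilon$. As $a_m/b_m=O_P(1)$, we get $P(|S|\le\nu^2)\to1$. Apply Lemma 2.3(iii) conditionally on $\mathcal F_m$, and integrate over $u$. Since $R_n^{p+1}\nu^2=n^{o(1)}$, this gives

$$\|\hat L_n-\tilde L_n\|=O_P(n^{-c}).\tag{3.4}$$

*Step 2: concentration of $\tilde L_n$.* By (2.4) and (2.1),

$$P(b_m>a_n\nu^{-1/2})\le C\nu^{\gamma'/2-1},\qquad E\sum_{t\le n}\min(|Z_t|^2,a_n^2/\nu)\le Ca_n^2\nu^{\gamma'/2-1}.\tag{3.5}$$

Hence the event $\mathcal E=\{\sum_{t\le n}\min(|Z_t|,b_m)^2\le a_n^2(\log n)^{-6}\}$ has probability tending to 1. Every $t\notin S$ has $|Z_t|\le b_m$. On $\mathcal E$, Lemma 2.1(ii) therefore gives

$$\sum_{t\notin S}h_\eta(u\cdot Z_t/a_n)\le C\qquad(u\in B_{R_n}).\tag{3.6}$$

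Put $\chi_n(x)=nEg_1(x|\Xi_\eta|/a_n)$. For $x\le R_n$, this exceeds $n\psi_\eta(x/a_n)$ by at most $CnR_n^2/(\eta a_n)^2$, which tends to 0 because $\lambda<2$. Combining (2.5), (2.6), (3.6) and Lemma 2.3(ii), we obtain for $u,v\in B_{R_n}$

$$E|\tilde L_n(u)-\tilde L_n(v)|\le C\chi_n(|u-v|)^{1/2},\qquad E\big[\tilde L_n(u)^{1/2};\mathcal E\big]\le Ce^{-c\chi_n(|u|)}.$$

Define $\rho_n$ by $\chi_n(\rho_n)=1$. By (2.2), $\chi_n(x)\le C\{(x/\eta)^\gamma+(x/\eta)^2\}$, so $\rho_n\ge c\eta$. By Lemma 2.1(iii), $\rho_n$ is bounded, and $\rho_n\to0$ if $I_\lambda=\infty$.

Again by (2.2), $\chi_n(x\rho_n)\le Cx^\gamma$ for $x\le1$, and $\chi_n(x\rho_n)\ge cx^\gamma$ for $x\ge1$. Thus Lemma 4.1 applies to $w\mapsto\tilde L_n(\rho_nw)$, with exponent $\gamma/2$ and constants free of $n$. Consequently

$$\int|u|\,\tilde L_n(u)\,du=O_P(\rho_n^{p+1}),\qquad\Big(\int_{B_{\rho_n}}\tilde L_n\Big)^{-1}=O_P(\rho_n^{-p}).$$

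The error (3.4) is smaller than every power of $\rho_n$. Hence $a_n(\hat V_n-\alpha_n)=O_P(\rho_n)$, which proves (i).

*Step 3: removal of the small regressors.* Assume (B) from now on. Put

$$L_n(u)=\prod_{t\le n}\frac{f(X_t-u\cdot Z_t/a_n)}{f(X_t)}$$

on $a_n(K-\alpha_n)$, and $L_n=0$ elsewhere. Its normalization is the rescaled $\Pi_n^K$. Let $L_n^\varepsilon$ and $\tilde L_n^\varepsilon$ be obtained from $L_n$ and $\tilde L_n$ by keeping only the factors with $t\in S_\varepsilon$.

Fix $R\ge1$ and $u\in B_R$. By (2.5), (2.3) and $h_\eta\le h$, the squares of $E|L_n(u)-L^\varepsilon_n(u)|$ and $E|\tilde L_n(u)-\tilde L^\varepsilon_n(u)|$ are each bounded, for a suitable admissible $d$, by

$$CR^2\sum_{t\le n}E_d\min\big(1,\ \varepsilon^2\Xi^2,\ \Xi^2|Z_t|^2/a_n^2\big).$$

Split according to whether $|\Xi|\le A$. By (2.4), the sum is at most

$$CA^2\varepsilon^2\,ng\big(1/(\varepsilon a_n)\big)+CE\big[ng(|\Xi|/a_n);|\Xi|>A\big].$$

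By (B), (2.1) and Scheffé's lemma, $ng(|\Xi|/a_n)\to\frac2{2-\lambda}|\Xi|^\lambda$ in mean. The upper limit of the last display is therefore at most $CA^2\varepsilon^{2-\lambda}+CE[|\Xi|^\lambda;|\Xi|>A]$. Letting $\varepsilon\to0$ and then $A\to\infty$, we get

$$\lim_{\varepsilon\to0}\limsup_nE\int_{B_R}\big(|L_n-L_n^\varepsilon|+|\tilde L_n-\tilde L_n^\varepsilon|\big)=0.\tag{3.7}$$

*Step 4: passage to the limit.* Fix $\varepsilon$ and a positive continuous density $f^\circ$ with $\|f^\circ-f\|_1<\delta$. Define $L_n^\circ,\tilde L_n^\circ,L^\circ$ from $L_n^\varepsilon,\tilde L_n^\varepsilon,L^\varepsilon$ by using $f^\circ$ in all numerators and denominators.

Changing only the numerators of $L_n^\varepsilon$ produces $\Theta L_n^\circ$, where $\Theta=\prod_{t\in S_\varepsilon}f^\circ(X_t)/f(X_t)$. Lemma 2.3(iii) gives

$$E\big[|L_n^\varepsilon(u)-\Theta L_n^\circ(u)|;|S_\varepsilon|\le l\big]\le l\delta.$$

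The case $u=0$ gives the same bound for $|1-\Theta|$. Both $|S_\varepsilon|$ and $\int_{B_R}L_n^\varepsilon$ are bounded in probability. Hence $L_n^\varepsilon-L_n^\circ\to0$ in $L^1(B_R)$, in probability, as $n\to\infty$ and then $\delta\to0$. The same argument applies to $L^\varepsilon$. It also applies to $\tilde L_n^\varepsilon$, since $\|f_\eta-f\|_1\to0$.

By (3.5), $S_\varepsilon\subset S$ with probability tending to 1. Also $|W_t-X_t|\le\eta$. Lemma 3.1 and the continuity of $f^\circ$ now show that, in $L^1(B_R)$, we have $\tilde L_n^\circ-L_n^\circ\to0$ in probability and $L_n^\circ\to L^\circ$ in law. Let $\delta\to0$ and then $\varepsilon\to0$. By (3.7) and the approximation theorem for weak convergence [3, Theorem 3.2], $\tilde L_n-L_n\to0$ in probability and $L_n\to L$ in law, in every $L^1(B_R)$.

It remains to control the tails. Lemma 4.1 applies to $L_n$ by the proof of Theorem 3.1, since $r_n\asymp1/a_n$. Its conclusions (4.1) pass to $L$, the first by considering bounded annuli and using monotone convergence. So $L\in\mathbb L$ almost surely. By Step 2 and the boundedness of $\rho_n$, the tails $\|\tilde L_n1_{\{|u|\ge R\}}\|$ also tend to 0 in probability as $n\to\infty$ and then $R\to\infty$.

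With (3.4), we conclude that $L_n\to L$ in law in $\mathbb L$ and that $\|\hat L_n1_{\Delta_n}-L_n\|\to0$ in probability. Since $\int L>0$ almost surely, normalizing gives (ii). Q.E.D.

*Remark 3.2.* The randomization in $\hat V_n$ can be removed by taking the conditional median of each coordinate given the data. The assertions about $\hat V_n$ persist, because they compare $\hat V_n$ with $\alpha_n$ or with $V_n^K$, and neither depends on the $N_t$.

**Corollary 3.1.** *Assume* (A) *and $\bar F(x)\asymp x^{-\lambda}$. Then* (1.3) *holds for every estimator if and only if $F$ has a density with $\sqrt f\in H^{\lambda/2}$.*

*Proof.* Here $a_n\asymp n^{1/\lambda}$. If $I_\lambda<\infty$, use Lemma 2.1(iv) and Theorem 3.1(i). Otherwise, Theorem 3.2(i) gives an estimator with $G_\alpha(0+)=1$ at every $\alpha$. Q.E.D.

### 3.5. Efficiency

**Theorem 3.3.** *Assume* (A) *and* (B)*, and let $V_n$ be any estimators.*

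(i) *For every $\alpha\in M$ and every bounded Borel function $w\ge0$,*

$$\lim_{R\to\infty}\liminf_n\sup_{|\beta-\alpha|\le R/a_n}E_\beta\,w\big(a_n(V_n-\beta)\big)\ge E\inf_v\int w(v-u)\,\Pi_\alpha(du).$$

(ii) *For every $\alpha\in M$ we have $0<E|V_\alpha^*|^2<\infty$, and*

$$\lim_{A\to\infty}\lim_{R\to\infty}\liminf_n\sup_{|\beta-\alpha|\le R/a_n}E_\beta\min\big(A,\,a_n^2|V_n-\beta|^2\big)\ge E|V^*_\alpha|^2.$$

*For $V_n=\hat V_n$ the lower limit is a limit, and equality holds.*

(iii) *Take $r_n=1/a_n$. Then* (1.7) *holds for almost every $\alpha$, simultaneously for all $x$. The function $G^*_\alpha$ is a continuous distribution function with $G^*_\alpha(0+)=0$. Conversely, given $x>0$ and $0<\varepsilon<1$, there are randomized estimators, depending only on $\hat\Pi_n$, $\varepsilon$ and the radius $x/a_n$, for which $G_\alpha(x)\ge(1-\varepsilon)G_\alpha^*(x)$ at every $\alpha\in M$.*

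(iv) *For $0<\delta<1$ and every $\alpha\in M$, the ball $\{\beta:\hat\Pi_n(B(\hat V_n,|\beta-\hat V_n|))\le1-\delta\}$ contains $\alpha$ with $P^n_\alpha$-probability tending to $1-\delta$.*

*Proof.* Fix $\alpha$. Let $U$ be uniform on $B_R$, and draw the data from $P^n_{\beta|\alpha}$ with $\beta=\alpha+U/a_n$. By Theorem 2.1, using $P^n_\beta$ instead changes the joint law by $o(1)$ in total variation. Let $\mu$ be the conditional density of $U$ given the data. For any density $\mu$, write $\mu_u=\mu(\cdot+u)$.

Apply Theorem 3.2(ii) with $\alpha_n=\alpha+u/a_n$. It shows that, given $U=u$, the density $\mu_u$ converges in law in $L^1$ to $\Pi_\alpha$ conditioned on $B_R-u$. As $R\to\infty$, we have $\Pi_\alpha(B_R-U)\to1$ in probability. So every bounded $L^1$-continuous functional $\Phi$ on probability densities satisfies

$$\lim_{R\to\infty}\lim_nE\Phi(\mu_U)=E\Phi(\Pi_\alpha).\tag{3.8}$$

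The functional $\Phi^*(\mu)=\int\Phi(\mu_u)\,\mu(du)$ is bounded, continuous and translation invariant. Conditioning on the data gives $E\Phi(\mu_U)=E\Phi^*(\mu)=E\Phi^*(\mu_U)$. Applying (3.8) to both sides, we obtain

$$E\Phi(\Pi_\alpha)=E\Phi^*(\Pi_\alpha).\tag{3.9}$$

This is an equality of two laws on a separable metric space. It therefore extends to all Borel $\Phi\ge0$.

(i) The supremum is at least the average over $\beta=\alpha+U/a_n$. Given the data, the expected loss is at least $\Phi(\mu)=\inf_v\int w(v-u)\,\mu(du)$. This $\Phi$ is bounded, Lipschitz and translation invariant, so (3.8) gives (i).

(ii) Apply (3.9) to the squared norm of the mean. This gives

$$E|V_\alpha^*|^2=E\int|u-V^*_\alpha|^2\,\Pi_\alpha(du)\le E\int|u|^2\,\Pi_\alpha(du).\tag{3.10}$$

The middle term is positive because $\Pi_\alpha$ is a density. By (4.1) for $L$, there is $\vartheta>0$ such that

$$E\Pi_\alpha(|u|\ge R)\le Cy^{\vartheta/p}+Cy^{-1}e^{-cR^\vartheta}\qquad(0<y\le1).$$

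Taking $y=e^{-cR^\vartheta/2}$ shows that (3.10) is finite.

As $A\to\infty$, the quantity $\inf_v\int\min(A,|v-u|^2)\,\Pi_\alpha(du)$ increases to $\int|u-V_\alpha^*|^2\,\Pi_\alpha(du)$. Indeed, near-minimizers $v$ stay bounded, and Fatou's lemma applies along a convergent subsequence. The lower bound now follows from (i), (3.10) and monotone convergence. Theorem 3.2(ii) holds along every sequence $\alpha_n\to\alpha$. So for $\hat V_n$ the supremum converges to $E\min(A,|V_\alpha^*|^2)$, and equality follows.

(iii) Put $\mu^x(v)=\mu(B(v,x))$ and $\mathcal Q_x(\mu)=\sup_v\mu^x(v)$. For a density $\mu$, the function $x\mapsto\mathcal Q_x(\mu)$ increases continuously from 0 to 1. Hence so does $G_\alpha^*$.

Put $q_n(\beta)=P^n_\beta(a_n|V_n-\beta|<x)$, and let $q_{n,R}(\alpha)$ be its average over $B(\alpha,R/a_n)$. The proof of (i), with $w=1_{\{|u|\ge x\}}$, shows that

$$\bar q(\alpha):=\limsup_{R\to\infty}\limsup_nq_{n,R}(\alpha)\le G_\alpha^*(x),$$

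where $R$ runs through the integers. For a closed ball $K\subset M$ and fixed $R$, Fubini's theorem gives $\int_Kq_n-\int_Kq_{n,R}\to0$. By Fatou's lemma, $\int_KG_\alpha(x)\,d\alpha\le\int_K\bar q$. Thus $G_\alpha(x)\le G_\alpha^*(x)$ almost everywhere. Take $x$ rational, and then use the monotonicity of $G_\alpha$ and the continuity of $G_\alpha^*$.

For the converse, let $T_\mu$ be the probability density proportional to $(\mu^x-(1-\varepsilon)\mathcal Q_x(\mu))^+$. The function $\mu^x$ is continuous, so the normalizing constant is positive. The map $\mu\mapsto\mu^x$ is continuous from $L^1$ into both $L^1$ and $L^\infty$. Hence $\mu\mapsto T_\mu$ is $L^1$-continuous. It also commutes with translations.

Draw $V_n$ from the density formed in this way from $\hat\Pi_n$, with radius $x/a_n$. By Theorem 3.2(ii), (3.9) and Fubini's theorem,

$$P_\alpha^n(a_n|V_n-\alpha|<x)\to E\,T_{\Pi_\alpha}(B_x)=E\int\Pi_\alpha(B(v,x))\,T_{\Pi_\alpha}(dv)\ge(1-\varepsilon)G_\alpha^*(x).$$

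(iv) For a density $\mu\in\mathbb L$ with mean $\bar\mu$, put $\Psi(\mu)=\mu(B(\bar\mu,|\bar\mu|))$. This functional is continuous on $\mathbb L$. So $\hat\Pi_n(B(\hat V_n,|\alpha-\hat V_n|))$ converges in law to $\Psi(\Pi_\alpha)$. If $u$ has law $\mu$, then $\Psi(\mu_u)=\mu(B(\bar\mu,|u-\bar\mu|))$ is uniform on $[0,1]$. By (3.9), $\Psi(\Pi_\alpha)$ is uniform as well. Q.E.D.

## 4. Likelihood ratios and total variation proximity

The two results of this section do not depend on the preceding ones. The first is a variant of the estimates for Bayes estimators in [11, Sect. I.5].

**Lemma 4.1.** *Let $\Omega\subset\mathbb R^p$ be a Borel set containing $B_1$, and let $\mathcal E$ be an event. Let $L\ge0$ be a jointly measurable random function which vanishes outside $\Omega$, with $L(0)=1$ and $EL(u)\le1$. Suppose that for some $A,\vartheta>0$ and all $u,v\in\Omega$ with $|u-v|\le1$,*

$$E|L(u)-L(v)|\le A|u-v|^\vartheta,\qquad E\big[\sqrt{L(u)};\mathcal E\big]\le Ae^{-|u|^\vartheta/A}.$$

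*Then, with constants depending only on $A,\vartheta,p$,*

$$E\big[\min(1,\|L1_{\{|u|\ge R\}}\|);\mathcal E\big]\le Ce^{-cR^\vartheta},\qquad P\Big(\int_{B_1}L<y\Big)\le Cy^{\vartheta/p}.\tag{4.1}$$

*In particular, $\|L\|1_{\mathcal E}$ and $1/\int_{B_1}L$ are bounded in probability, uniformly over all such $L$.*

*Proof.* Tile $\mathbb R^p$ by cubes of diameter 1. Let $\Delta$ be a tile at distance $\rho$ from the origin, and divide it into $l^p$ equal cubes $\Delta_i$. For each $\Delta_i$ meeting $\Omega$, choose $u_i\in\Delta_i\cap\Omega$. Then

$$\min\Big(1,\int_\Delta L\Big)\le l^{-p/2}\sum_i\sqrt{L(u_i)}+\sum_i\int_{\Delta_i\cap\Omega}|L-L(u_i)|.$$

The expectation over $\mathcal E$ is at most $Al^{p/2}e^{-\rho^\vartheta/A}+Al^{-\vartheta}$. For $l=\lceil e^{\rho^\vartheta/(pA)}\rceil$ this is at most $Ce^{-c\rho^\vartheta}$. The weight $1+|u|$ costs a factor of at most $2+\rho$. Summing over the tiles which meet $\{|u|\ge R\}$ gives the first inequality.

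For $\delta\le1$, Markov's inequality gives $P(\int_{B_\delta}L<\frac12\operatorname{vol}B_\delta)\le2A\delta^\vartheta$. This gives the second inequality. The last assertion follows from (4.1) and $EL(u)\le1$. Q.E.D.

**Theorem 4.1.** *Let $(P_\alpha^n:\alpha\in M)$ be any sequence of experiments, with $M\subset\mathbb R^p$ open. Let $r_n\downarrow0$, with $r_{n+1}\ge\kappa r_n$ for some $\kappa>0$. Suppose that for every compact $K\subset M$,*

$$\lim_{\delta\to0}\limsup_n\ \sup\{D(P^n_\alpha,P^n_\beta):\alpha,\beta\in K,\ |\alpha-\beta|\le\delta r_n\}=0.$$

*Then for any estimators, $\{\alpha:G_\alpha(0+)>1/2\}$ is countable and $\{\alpha:G_\alpha(0+)>0\}$ has Hausdorff dimension zero.*

*Proof.* Fix $K$ and $a,\varepsilon\in(0,1)$. Choose $\delta$ and $j_0$ so that the supremum above is at most $\varepsilon$ for $n\ge j_0$. Let $0<x<\kappa\delta/2$. The set $E=\{\alpha\in K:G_\alpha(0+)>a+\varepsilon\}$ is covered by the sets

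$$E_j=\{\alpha\in K:P_\alpha^n(|V_n-\alpha|<xr_n)>a+\varepsilon\text{ for all }n\ge j\},\qquad j\ge j_0.$$

Take $\alpha\in E_j$ and $n\ge j$. Suppose that $\beta_1,\dots,\beta_l\in E_j$ lie within $\delta r_n$ of $\alpha$ and are at least $2xr_n$ apart. The events $\{|V_n-\beta_i|<xr_n\}$ are disjoint, and each has $P_\alpha^n$-probability greater than $a$. Hence $l<1/a$.

For $a=1/2$, it follows that no two points of $E_j$ are at a distance in $[2xr_n,\delta r_n]$, for any $n\ge j$. These intervals cover $(0,\delta r_j]$. So $E_j$ is finite and $E$ is countable.

For general $a$, let $0<\rho\le\delta r_j$, and choose $n\ge j$ with $\rho\le\delta r_n<\rho/\kappa$. Put $\sigma=2x/(\kappa\delta)<1$. A maximal separated subset shows that $E_j\cap B(\alpha,\rho)$ is covered by at most $1/a$ balls of radius $\sigma\rho$ centred in $E_j$. Iterating this covering gives

$$\dim E_j\le\frac{\log(1/a)}{\log(1/\sigma)}.$$

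The same bound holds for $E$, and letting $x\to0$ gives $\dim E=0$. Countable unions over $K$, $a$ and $\varepsilon$ complete the proof. Q.E.D.

## References

1. Andrews, B., Calder, M., Davis, R.A.: Maximum likelihood estimation for α-stable autoregressive processes. Ann. Stat. **37**, 1946–1982 (2009)
2. Bickel, P.J.: On adaptive estimation. Ann. Stat. **10**, 647–671 (1982)
3. Billingsley, P.: Convergence of probability measures, 2nd edn. New York: Wiley 1999
4. Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular variation. Cambridge: Cambridge University Press 1987
5. Breiman, L.: On some limit theorems similar to the arc-sin law. Theory Probab. Appl. **10**, 323–331 (1965)
6. Davis, R.A., Knight, K., Liu, J.: M-estimation for autoregressions with infinite variance. Stochastic Processes Appl. **40**, 145–180 (1992)
7. Davis, R.A., McCormick, W.P.: Estimation for first-order autoregressive processes with positive or bounded innovations. Stochastic Processes Appl. **31**, 237–250 (1989)
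8. Davis, R.A., Wu, W.: Bootstrapping M-estimates in regression and autoregression with infinite variance. Stat. Sin. **7**, 1135–1154 (1997)
9. Feigin, P.D., Resnick, S.I.: Limit distributions for linear programming time series estimators. Stochastic Processes Appl. **51**, 135–165 (1994)
10. Gupta, S., Lee, J.C.H., Price, E., Valiant, P.: Finite-sample maximum likelihood estimation of location. Adv. Neural Inf. Process. Syst. **35** (2022)
11. Ibragimov, I.A., Has'minskii, R.Z.: Statistical estimation: asymptotic theory. New York: Springer 1981
12. Jacod, J., Shiryaev, A.N.: Limit theorems for stochastic processes, 2nd edn. Berlin: Springer 2003
13. Kanter, M.: Discrimination distance bounds and statistical applications. Probab. Th. Rel. Fields **86**, 403–422 (1990)
14. Kreiss, J.-P.: On adaptive estimation in stationary ARMA processes. Ann. Stat. **15**, 112–133 (1987)
15. Pitman, E.J.G.: The estimation of the location and scale parameters of a continuous population of any given form. Biometrika **30**, 391–421 (1939)
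16. Resnick, S.I.: Extreme values, regular variation, and point processes. New York: Springer 1987
17. Rougerie, N.: On two properties of the Fisher information. arXiv:1912.03150 (2019)
18. Stone, C.J.: Adaptive maximum likelihood estimators of a location parameter. Ann. Stat. **3**, 267–284 (1975)
19. Vovk, V.: Superefficiency from the vantage point of computability. Stat. Sci. **24**, 73–86 (2009)
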